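\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Input-Delayed Double-Integrator Graphical Games: Explicit Equilibria for Compatible Weights and the Order-Optimal Communication Radius for Proportional Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the finite-horizon consensus game of double-integrator agents with input delay. An explicit solution was previously given for a surrogate problem on the edges of the graph, but it is in general not an equilibrium of the game. We solve the game itself. Under a compatibility condition on the running and terminal weights, which holds for symmetric weights, for acyclic graphs, and for proportional weights on any directed graph, there is a unique open-loop Nash equilibrium, given explicitly for all horizons, control penalties, and individual delays. We then determine how much communication is needed. For proportional weights, a common delay $\tau$, a horizon $T$ with $h=T-\tau\ge1$, weighted degrees in a fixed positive range, a leader at rest, and bounded states at time $\tau$, an $\varepsilon$-Nash equilibrium takes $\Theta(h^4\log(1+\varepsilon^{-4/5}h^{-4}))$ hops in the worst case. In particular, $O(\varepsilon^{-4/5})$ hops suffice whatever the horizon and the network size. Proportionality cannot be relaxed to approximate proportionality. If the ratio of terminal to running weight may vary in an arbitrarily short interval, some directed networks have no equilibrium for almost all initial states, and on symmetric networks no fixed radius brings the worst-case regret below a positive constant.
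\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{gents} in a networked multi-agent system (MAS) usually pay for their own control effort and observe only a few other agents. Consensus among such agents is modeled by a differential graphical game (DGG)~\cite{Vamvoudakis}, in which each agent minimizes a performance index (PI) that involves only its neighbors. Two questions decide whether a Nash equilibrium can serve as a control law. Does it exist, and from how far away must an agent collect information in order to play it?

For linear-quadratic games on a finite horizon, an open-loop equilibrium exists for all initial states exactly when a certain matrix is nonsingular~\cite{Engwerda}, and this has to be verified case by case. For double integrators, Gu~\cite{Gu} treated formation control through coupled Riccati equations. Lin \emph{et al.}~\cite{Lin} gave a distributed estimation scheme for games that penalize the state only at the terminal time. Explicit equilibria of single-integrator games with only running costs appear in~\cite{NOY,NO,JondYildiz}, and~\cite{NO} shows that existence can fail when the weights are matrices. Semi-explicit Markovian equilibria of first-order stochastic games are known on vertex-transitive graphs~\cite{LackerSoret,Hu}.

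The second question has recently been studied for general classes of games. Neuman and Tuschmann~\cite{NT} construct local $\varepsilon$-Nash equilibria under a contraction condition, with an error exponentially small in the radius. Cirant and Redaelli~\cite{CR} prove exponential decay of the influence of distant players, uniformly in the horizon, when the coupling is small relative to each player's own convexity. Consensus costs have no such margin, because they are invariant under a common translation of all agents.

The closest work is that of Jond~\cite{Jond}, who introduced the double-integrator DGG with running costs, terminal costs, and input delay. For one pair of weights per edge, equal control penalties, and a common delay, Theorem~1 of~\cite{Jond} asserts nonsingularity and gives an explicit trajectory for each edge in terms of that edge's initial state. The derivation replaces the penalty on an agent's input by a penalty on the difference of two inputs. This changes the problem, and Section~\ref{sec:ex} shows that the resulting profile need not be a Nash equilibrium of the DGG.

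This paper treats the original DGG. Its results differ from the works above as follows.
\begin{enumerate}
\item Theorem~\ref{th:1} gives nonsingularity and an explicit equilibrium for compatible weights, with arbitrary control penalties and individual delays. It covers the whole setting of~\cite{Jond}, as well as every directed graph with proportional weights. The edge problem of~\cite{Jond} is its one-player case.
\item For proportional weights, a common delay, weighted degrees in a fixed positive range, and normalized data, Theorem~\ref{th:2} shows that the least worst-case regret achievable with $k$ hops is of order $k^{-5/4}\mathrm e^{-\Theta(k/h^4)}$, where $h=T-\tau\ge1$. No smallness of the coupling is assumed. The lower bound applies to all $k$-hop open-loop strategies, so a horizon-independent exponential rate is impossible here.
\item Theorem~\ref{th:3} shows that arbitrarily small departures from proportionality can destroy existence on directed networks, and can destroy locality on the symmetric networks of~\cite{Jond}. In contrast to~\cite{NO}, all weights are positive scalars.
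\end{enumerate}
The proof of Theorem~\ref{th:1} uses classical tools. Theorems~\ref{th:2} and~\ref{th:3} are the main contribution.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:game} defines the game. The three theorems are proved in Section~\ref{sec:main}, with three calculations deferred to the appendices. Section~\ref{sec:ex} works out an example and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Graph Theory}
The vertex set is $\mathcal V=\{0,1,\dots,N\}$. Vertex $0$ is the \emph{leader} and the others are \emph{players}. An arc $i\to j$, with $i\ge1$ and $j\ne i$, means that $i$ observes $j$. No arc leaves the leader. Each arc has a running weight $\mu_{ij}>0$ and a terminal weight $\omega_{ij}>0$, and its \emph{ratio} is $\omega_{ij}/\mu_{ij}$. Both weights are zero for absent arcs. Player $i$ has a control penalty $r_i>0$ and the \emph{weighted degree} $d_i=\sum_{j\in\mathcal V}\mu_{ij}/r_i$.

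Define $L\in\mathbb R^{N\times N}$ by $L_{ii}=d_i$ and $L_{ij}=-\mu_{ij}/r_i$ for $i\neq j$. Define $L_T$ in the same way from the $\omega_{ij}$. The weights are
\begin{itemize}
\item \emph{symmetric} if $\mu_{ij}=\mu_{ji}$ and $\omega_{ij}=\omega_{ji}$ for $i,j\ge1$;
\item \emph{proportional} if all arcs have the same ratio;
\item \emph{compatible} if every strongly connected component $\mathcal C$ of players admits a positive vector $\pi$ such that the principal submatrices on $\mathcal C$ satisfy, entrywise,
\begin{equation}\label{eq:comp}
\pi^\top L_{\mathcal C}\ge0,\qquad \pi^\top L_{T,\mathcal C}\ge0 .
\end{equation}
\end{itemize}
Symmetric weights are compatible, with $\pi_i=r_i$. So are all weights on an acyclic graph, whose components are single vertices. Proportional weights are compatible on every graph. Indeed, $L_{\mathcal C}=\kappa I-A$ with $A$ nonnegative, irreducible, and with row sums at most $\kappa$, so the left Perron vector of $A$ satisfies~\eqref{eq:comp}.

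Put $\Lambda=\mathrm{diag}(\pi)$. Under~\eqref{eq:comp}, the symmetric matrix $\Lambda L_{\mathcal C}+L_{\mathcal C}^\top\Lambda$ has nonpositive off-diagonal entries and nonnegative row sums, and likewise for $L_T$. By diagonal dominance,
\begin{equation}\label{eq:psd}
v^\top\Lambda L_{\mathcal C}v\ge0,\qquad v^\top\Lambda L_{T,\mathcal C}v\ge0\qquad\text{for all }v.
\end{equation}

\subsection{Tracking Operators}\label{sec:track}
Fix $h,c>0$. Let $X=H^1(0,h)\times\mathbb R$ be the Hilbert space of pairs $x=(p,\nu)$ with
\[
\|x\|^2=\int_0^h(p^2+\dot p^2)\dd t+c\big(p(h)^2+\nu^2\big).
\]
We write $\nu(x)$ for the second component. A trajectory $p\in H^2(0,h)$ is identified with $(p,\dot p(h))\in X$. Let $G:L^2(0,h)\to X$ map $u$ to the solution of $\ddot p=u$, $p(0)=\dot p(0)=0$. This operator is compact and injective. The closure of its range is $X_*=\{x:p(0)=0\}$, because the endpoint values of $\dot p$ can be changed at an arbitrarily small cost in $L^2$.

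For $d>0$ let
\[
R_d=dGG^*(I+dGG^*)^{-1}.
\]
Given $f,y\in X$, the functional $\|u\|^2+d\|f+Gu-y\|^2$ is minimized by
\begin{equation}\label{eq:br}
\begin{aligned}
\hat u&=d(I+dG^*G)^{-1}G^*(y-f),\\
f+G\hat u&=f+R_d(y-f).
\end{aligned}
\end{equation}
At any other $u$ it exceeds its minimum by
\begin{equation}\label{eq:excess}
\|u-\hat u\|^2+d\|G(u-\hat u)\|^2 .
\end{equation}

Let $(\varphi_n)$ be an orthonormal basis of $X_*$ with $GG^*\varphi_n=s_n^{-1}\varphi_n$, and write $[x]_n=\ip{x}{\varphi_n}$. Then $R_d$ vanishes on $X_*^\perp$ and
\begin{equation}\label{eq:spec}
R_d\varphi_n=\frac{d}{d+s_n}\varphi_n,\qquad \|u\|^2=\sum_ns_n[Gu]_n^2 .
\end{equation}
In particular $\|R_d\|<1$, and $R_d\to I$ strongly on $X_*$ as $d\to\infty$. For $\xi\in\mathbb R^2$ and the free motion $f(t)=\xi_1+\xi_2t$, set
\begin{equation}\label{eq:V}
\begin{aligned}
V_\xi(\sigma)&=\min_u\big(\|u\|^2+\sigma\|f+Gu\|^2\big)\\
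&=\sigma\ip{f}{(I-R_\sigma)f}\ge\sum_n\frac{\sigma s_n}{\sigma+s_n}[f]_n^2 .
\end{aligned}
\end{equation}
Equality holds for the ramp $f_\circ(t)=t$, which lies in $X_*$.

\section{Differential Graphical Game}\label{sec:game}

The leader follows a given trajectory $p_0\in H^2(0,T)$. Player $i$ has a delay $\tau_i\in[0,T)$ and the dynamics
\[
\ddot p_i(t)=u_i(t-\tau_i),
\]
where $u_i\in L^2(0,T-\tau_i)$ is extended by zero to negative times. With $x_i=(p_i,\dot p_i)$, its PI is
\begin{align}
J_i={}&\sum_{j\in\mathcal V}\omega_{ij}|x_i(T)-x_j(T)|^2\nonumber\\
&+\int_0^T\Big(r_i\ddot p_i^{\,2}+\sum_{j\in\mathcal V}\mu_{ij}|x_i-x_j|^2\Big)\dd t .\label{eq:PI}
\end{align}
The spatial coordinates decouple, so we take $p_i$ scalar. The \emph{regret} of player $i$ under a control profile $u$ is
\[
\Reg_i=\frac1{r_i}\Big(J_i(u)-\min_{u_i'}J_i(u_i',u_{-i})\Big).
\]
The profile is an open-loop \emph{$\varepsilon$-Nash equilibrium} if all regrets are at most $\varepsilon$, and a \emph{Nash equilibrium} if they all vanish.

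The \emph{data} of a player are its initial state, and the data of the leader are its trajectory. A \emph{$k$-hop strategy} maps data to controls in such a way that $u_i$ depends only on the data of vertices reachable from $i$ along at most $k$ arcs. It may be nonlinear, and it may use full knowledge of the graph, the weights, the delays, and the horizon. States are measured in a common frame.

When all delays equal $\tau$, we put $h=T-\tau$ and
\[
\xi_i=x_i(\tau)=\big(p_i(0)+\tau\dot p_i(0),\ \dot p_i(0)\big).
\]
The data are \emph{normalized} if $p_0\equiv0$ and $|\xi_i|\le1$ for all players. The best regret that $k$ hops can guarantee in a given game is
\[
\varepsilon_k=\inf_{k\text{-hop strategies}}\ \sup_{\text{normalized data}}\ \max_i\Reg_i .
\]

\section{Main Results}\label{sec:main}

\subsection{Existence and Explicit Solution}
We first convert the game to a two-point boundary-value problem. Let $e=(p_i-p_0)_{i=1}^N$ and $y=(e,\dot e)$. Define costates $\psi(t),\zeta(t)\in\mathbb R^N$ by
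\begin{equation}\label{eq:costate}
\begin{aligned}
\dot\psi&=-Le,& \psi(T)&=L_Te(T),\\
\dot\zeta&=-L\dot e-\psi,\quad& \zeta(T)&=L_T\dot e(T).
\end{aligned}
\end{equation}
Let player $i$ vary its trajectory by $\eta$, where $\eta$ has zero initial state and $\ddot\eta=0$ on $[0,\tau_i]$. Integrating the derivative of $\psi_i\eta+\zeta_i\dot\eta$ shows that the first variation of $J_i$ is $2r_i\int_{\tau_i}^T(\ddot p_i+\zeta_i)\ddot\eta\dd t$. Since $J_i$ is strictly convex in $u_i$, a profile is a Nash equilibrium if and only if
\begin{equation}\label{eq:foc}
\ddot e=-E(t)\zeta-\ddot p_0\mathbf 1,\qquad E(t)=\mathrm{diag}(1_{\{t\ge\tau_i\}}).
\end{equation}
For $z=(e,\dot e,\psi,\zeta)$, the differential equations in \eqref{eq:costate}--\eqref{eq:foc} read $\dot z=-M(t)z-b\,\ddot p_0$, where
\[
M(t)=\begin{bmatrix}0&-I&0&0\\0&0&0&E(t)\\L&0&0&0\\0&L&I&0\end{bmatrix},\qquad
b=\begin{bmatrix}0\\ \mathbf 1\\0\\0\end{bmatrix}.
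\]
Let the delays cut $[t,s]$ into pieces with endpoints $t=t_0<\dots<t_m=s$. The backward transition matrix is
\[
\Psi(t,s)=\mathrm e^{(t_1-t_0)M(t_0)}\cdots\mathrm e^{(t_m-t_{m-1})M(t_{m-1})}.
\]
Define
\begin{align*}
H(t)&=\begin{bmatrix}I_{2N}&0\end{bmatrix}\Psi(t,T)\begin{bmatrix}I_{2N}\\ I_2\otimes L_T\end{bmatrix},\\
w(t)&=\begin{bmatrix}I_{2N}&0\end{bmatrix}\int_t^T\Psi(t,s)\,b\,\ddot p_0(s)\dd s .
\end{align*}
Then $y(t)=H(t)y(T)+w(t)$. Hence, for any weights, the Nash equilibria are in bijection with the solutions $y(T)$ of
\begin{equation}\label{eq:shoot}
H(0)\,y(T)=y(0)-w(0).
\end{equation}

For the closed form, let $\alpha^2,\beta^2=(\lambda\pm\sqrt{\lambda^2-4\lambda})/2$ and
\[
g(\phi;\lambda)=\frac1{\alpha^2-\beta^2}\Big(\frac{\sinh\alpha\phi}{\alpha}-\frac{\sinh\beta\phi}{\beta}\Big).
\]
This function solves $g''''=\lambda(g''-g)$ with $g=g'=g''=0$ and $g'''=1$ at $\phi=0$, so it extends to an entire function of $\lambda$. Thus $g(\phi):=g(\phi;L)$ is defined even if $L$ is defective.

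\begin{theorem}\label{th:1}
Let the weights be compatible. For every horizon $T$ and all delays $\tau_i\in[0,T)$, the matrix $H(0)$ is nonsingular. For all data, the game has exactly one open-loop Nash equilibrium, with trajectory
\begin{equation}\label{eq:sol}
y(t)=w(t)+H(t)H(0)^{-1}\big(y(0)-w(0)\big)
\end{equation}
and controls $u_i(t)=(\ddot e_i+\ddot p_0)(t+\tau_i)$. If all delays equal $\tau$, then \eqref{eq:sol} also holds with $0$ replaced by $\tau$, and for $t\ge\tau$
\begin{align}
H(t)&=\begin{bmatrix}g'''-Lg'-gL_T&-g''-g'L_T\\ Lg+g'L_T&g'''+g''L_T\end{bmatrix}(T-t),\label{eq:H}\\
w(t)&=\int_t^T\begin{bmatrix}-g''(s-t)\mathbf 1\\ g'''(s-t)\mathbf 1\end{bmatrix}\ddot p_0(s)\dd s .\label{eq:w}
\end{align}
\end{theorem}

\begin{proof}
We use a weighted energy identity, in the spirit of Rosen's diagonal convexity~\cite{Rosen}. A vector in the kernel of $H(0)$ is the terminal value of a solution of \eqref{eq:costate}--\eqref{eq:foc} with $p_0\equiv0$ and $y(0)=0$. We show that $e\equiv0$.

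Order the strongly connected components so that every arc leaving a component ends at the leader or in an earlier component. Suppose that $e$ vanishes on all components before $\mathcal C$. The equations on $\mathcal C$ then form a closed system with matrices $L_{\mathcal C}$ and $L_{T,\mathcal C}$. Omitting the subscript and integrating the derivative of $e^\top\Lambda\psi+\dot e^\top\Lambda\zeta$, we get
\begin{multline*}
\big(e^\top\Lambda L_Te+\dot e^\top\Lambda L_T\dot e\big)(T)\\
+\int_0^T\big(e^\top\Lambda Le+\dot e^\top\Lambda L\dot e+\zeta^\top\Lambda E\zeta\big)\dd t=0 .
\end{multline*}
Every term is nonnegative by~\eqref{eq:psd}. Therefore $E\zeta=0$, so $\ddot e=0$ and $e\equiv0$ on $\mathcal C$. By induction $H(0)$ is nonsingular, and \eqref{eq:sol} follows from~\eqref{eq:shoot}. The statements for a common delay are derived in Appendix~\ref{app:H}.
\end{proof}

With $N=1$ and $p_0\equiv0$, formulas \eqref{eq:sol}--\eqref{eq:H} solve the edge problem of~\cite{Jond}. The exponents $\alpha,\beta$ do not depend on $\tau$. Those of~\cite{Jond} do, because the factor $\mathrm e^{-\tau\hat A_0}$ of the transformed input matrix is omitted there when $\hat S_i$ is evaluated.

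\subsection{Optimal Communication Radius}
From now on all delays equal $\tau$. The cost incurred before time $\tau$ does not depend on the controls. We therefore shift $[\tau,T]$ to $[0,h]$ and regard $x_i$ as the element $f_i+Gu_i$ of $X$, where $f_i$ is the free motion from $\xi_i$.

Suppose that every arc has ratio $c$ and that all $d_i$ are positive. Put $P_{ij}=\mu_{ij}/(r_id_i)$. Up to terms independent of $u_i$,
\[
J_i/r_i=\|u_i\|^2+d_i\Big\|x_i-\sum_{j\in\mathcal V}P_{ij}x_j\Big\|^2,
\]
so best responses are given by~\eqref{eq:br}. Set $x_j^{(-1)}=0$ for all $j\in\mathcal V$. For $m\ge0$ set $x_0^{(m)}=x_0$ and
\begin{equation}\label{eq:iter}
x_i^{(m)}=f_i+R_{d_i}\Big(\sum_{j\in\mathcal V}P_{ij}x_j^{(m-1)}-f_i\Big),\quad i\ge1.
\end{equation}
Each step is the case $N=1$ of Theorem~\ref{th:1} and is therefore explicit. The controls that generate $x^{(k)}$ form a $k$-hop strategy. Deriving locality from iterated best responses is a known idea; see~\cite{NT}. Here the contraction factor tends to one as $h\to\infty$, and a bound uniform in $h$ has to come from the spectral content of the first iterate. That content is described by the next lemma, which is proved in Appendix~\ref{app:spec}.

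\begin{lemma}\label{lem:spec}
There are constants $C,K\ge1$, depending only on $c$, such that for all $h\ge1$
\begin{equation}\label{eq:Vup}
V_\xi(\sigma)\le C|\xi|^2\max(\sigma^{1/4},\sigma)\quad\text{for }\sigma>0,
\end{equation}
\begin{equation}\label{eq:window}
\sum_{\sigma/K\le s_n\le K\sigma}s_n[f_\circ]_n^2\ge\frac{\sigma^{1/4}}{24}\quad\text{for }h^{-4}\le\sigma\le1 .
\end{equation}
\end{lemma}

Our lower bounds use indistinguishability, as is customary in distributed computing~\cite{Linial}, in the following form. Let a $k$-hop strategy guarantee regret at most $\varepsilon$ on normalized data. Apply it to normalized data $\xi$ and to $-\xi$, and take half the difference of the two control profiles. We call the result the \emph{odd profile} for $\xi$. Best responses are linear, so $\sqrt{\Reg_i}$ is a seminorm in the pair (data, controls). Hence the odd profile has regrets at most $\varepsilon$ for the data $\xi$. Moreover, if $\xi$ vanishes within $k$ arcs of player $i$, then $x_i=0$ in the odd profile. None of this requires proportional weights.

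\begin{theorem}\label{th:2}
Fix $c>0$ and $0<\underline d\le\bar d$. For $\tau\ge0$ and $h=T-\tau\ge1$, let $\mathfrak G$ be the class of games with common delay $\tau$, all ratios equal to $c$, and all weighted degrees in $[\underline d,\bar d]$. There are $C_1,\dots,C_4>0$, depending only on $c,\underline d,\bar d$, such that the following hold for every $k\ge1$.

(a) In every game of $\mathfrak G$ and for all data, the $k$-hop profile $x^{(k)}$ satisfies
\[
\max_i\Reg_i\le C_1\mathrm e^{-C_2k/h^4}\Big(k^{-5/4}\max_{j\ge1}|\xi_j|^2+\|x_0\|^2\Big).
\]

(b) Some game of $\mathfrak G$ satisfies
\[
\varepsilon_k\ge C_3\,k^{-5/4}\,\mathrm e^{-C_4k/h^4}.
\]
It has symmetric weights and $r_i=1$, and its players form a tree of maximum degree three.
\end{theorem}

\begin{proof}
(a) Let $\Delta^m=x^{(m)}-x^{(m-1)}$. Then $\Delta_0^0=x_0$, and $\Delta_j^0=(I-R_{d_j})f_j$ for $j\ge1$. For $m\ge1$ we have $\Delta_0^m=0$ and $\Delta_i^m=R_{d_i}\sum_jP_{ij}\Delta_j^{m-1}$. The best response to $x^{(k)}$ is $x_i^{(k+1)}$, so \eqref{eq:br}--\eqref{eq:excess} give
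\[
\Reg_i=d_i\ip{z}{R_{d_i}z},\qquad z=\sum_jP_{ij}\Delta_j^k .
\]
The vector $z$ is a combination of vectors $R_{d_{j_1}}\cdots R_{d_{j_k}}\Delta_j^0$ with nonnegative coefficients of sum at most one. By~\eqref{eq:spec}, the operators $R_d$ are simultaneously diagonal and their eigenvalues increase with $d$. With $\rho=\|R_{\bar d}\|$, convexity gives
\begin{equation}\label{eq:reg}
\Reg_i\le\bar d\,\rho^k\max_{j\in\mathcal V}\ip{\Delta_j^0}{R_{\bar d}^{k+1}\Delta_j^0}.
\end{equation}

The term $j=0$ is at most $\|x_0\|^2$. For $j\ge1$, put $\sigma=2\bar d/(k+1)\le\bar d$. Bernoulli's inequality gives $(1+s/\bar d)^{k+1}\ge(1+s/\sigma)^2$. By \eqref{eq:V}, the $j$th term is therefore at most
\[
\sum_n\frac{\sigma^2}{(\sigma+s_n)^2}\,\frac{s_n^2}{\underline d^2}\,[f_j]_n^2\le\frac{\sigma V_{\xi_j}(\sigma)}{\underline d^2},
\]
which is $O(k^{-5/4}|\xi_j|^2)$ by~\eqref{eq:Vup}.

Finally, $p=Gu$ satisfies $\dot p(t)^2\le t\|u\|^2$ and $p(t)^2\le t^3\|u\|^2/3$. Hence $\|G\|^2\le(1+2c)h^4$ and $1-\rho=(1+\bar d\|G\|^2)^{-1}\ge C_2h^{-4}$. Substituting these bounds in~\eqref{eq:reg} proves (a).

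(b) Put $d=\bar d$, $\sigma=\max(k^{-1},h^{-4})$, and $\theta_*=d/(d+\sigma/K)$. Choose an integer $D\ge6k$ with $\theta_*^{D+1-6k}\le1/2$. The players are the vertices within distance $D$ of a root $o$ in the $3$-regular tree. Every edge has running weight $d/3$ in both directions, and every leaf has an arc of running weight $2d/3$ to the leader. With $r_i=1$, all weighted degrees equal $d$. Here $P$ denotes the substochastic matrix $(P_{ij})_{i,j\ge1}$.

Let $F$ be the set of players at distance more than $k$ from $o$. For $m\le D$, the distance from $o$ after $m$ steps of the random walk is at most $m$ and has mean at least $m/3$. Thus $m/3\le k+m(P^m\mathbf 1_F)_o$, and
\begin{equation}\label{eq:escape}
(P^m\mathbf 1_F)_o\ge1/6\qquad(6k\le m\le D).
\end{equation}

Take a $k$-hop strategy that guarantees regret at most $\varepsilon$. Let $x$ be its odd profile for the data $\xi_j=(0,1)$ on $F$ and $\xi_j=0$ elsewhere, so that $x_o=0$. Let $\delta_i$ be $x_i$ minus the best response of player $i$. By \eqref{eq:excess}--\eqref{eq:spec},
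\begin{equation}\label{eq:defect}
\sum_n(s_n+d)[\delta_i]_n^2\le\varepsilon\qquad\text{for all }i.
\end{equation}

Fix $n$ with $\sigma/K\le s_n\le K\sigma$, and let $\theta_n=d/(d+s_n)\le\theta_*$. As vectors indexed by the players,
\[
[x]_n=\theta_nP[x]_n+(1-\theta_n)[f_\circ]_n\mathbf 1_F+[\delta]_n .
\]
This is a perturbed Friedkin--Johnsen equation~\cite{FJ}. We expand its solution in powers of $\theta_nP$ and evaluate at $o$. Since $x_o=0$, \eqref{eq:escape} yields
\[
\Big|\sum_{m\ge0}\theta_n^m(P^m[\delta]_n)_o\Big|\ge\frac{\theta_n^{6k}-\theta_n^{D+1}}6\big|[f_\circ]_n\big|\ge\frac{\theta_n^{6k}}{12}\big|[f_\circ]_n\big| .
\]
The Cauchy--Schwarz inequality and $\sum_m\theta_n^m=(s_n+d)/s_n$ now give
\[
\frac{\theta_n^{12k}}{144}s_n[f_\circ]_n^2\le\sum_{m\ge0}\theta_*^m\sum_j(P^m)_{oj}(s_n+d)[\delta_j]_n^2 .
\]
Sum over these $n$, and use \eqref{eq:window}, \eqref{eq:defect}, and $\theta_n\ge\mathrm e^{-K\sigma/d}$. The result is
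\[
\frac{\sigma^{1/4}}{3456}\,\mathrm e^{-12Kk\sigma/d}\le\frac{\varepsilon}{1-\theta_*}\le\frac{(Kd+1)\varepsilon}{\sigma}.
\]
Since $\sigma\ge1/k$ and $k\sigma\le1+k/h^4$, (b) follows.
\end{proof}

\begin{corollary}\label{cor}
For $0<\varepsilon\le1$, the least $k\ge1$ such that $\varepsilon_k\le\varepsilon$ in every game of $\mathfrak G$ is
\[
\Theta\Big(h^4\log\big(1+\varepsilon^{-4/5}h^{-4}\big)\Big),
\]
with constants depending only on $c,\underline d,\bar d$. Its supremum over $h\ge1$ is $\Theta(\varepsilon^{-4/5})$.
\end{corollary}

\begin{proof}
For $A,B>0$ and $v=4Bk/(5h^4)$, the inequality $Ak^{-5/4}\mathrm e^{-Bk/h^4}\le\varepsilon$ is equivalent to $v\mathrm e^v\ge\frac45BA^{4/5}\varepsilon^{-4/5}h^{-4}$. Apply this to both parts of Theorem~\ref{th:2}, and use $\mathrm e^v-1\le v\mathrm e^v\le\mathrm e^{2v}-1$. Rounding $k$ affects only the constants, because $h^4\log(1+\varepsilon^{-4/5}h^{-4})\ge\log2$. This expression increases to $\varepsilon^{-4/5}$ as $h\to\infty$.
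\end{proof}

These bounds concern the incentive to deviate. They do not say that $x^{(k)}$ is close to the exact equilibrium uniformly in $h$.

\subsection{Sharpness of Proportionality}
With proportional weights, all best responses are contractions in one norm. We now show that two different ratios, however close, allow a network to amplify a trajectory.

Fix $h>0$ and $0<c<c'$, and let the leader rest at the origin. A \emph{module} is a finite acyclic network consisting of the leader, a second exogenous vertex called the \emph{input}, and players, one of which is the \emph{output}. Each player has $r_i=1$, zero initial state, and at least one outgoing arc. All ratios lie in $[c,c']$. Assign a value $y\in X_*$ to the input, with $\nu(y)$ acting as its terminal velocity. Successive best responses then give the output a trajectory $Sy$. The operator $S$ on $X_*$ is linear, and it is compact because it factors through $G$. The following lemma is proved in Appendix~\ref{app:amp}.

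\begin{lemma}\label{lem:amp}
There are a module with operator $S$, numbers $\gamma>1$ and $d_\circ>0$, and nonzero $y_*,\ell\in X_*$ such that
\[
Sy_*=\gamma y_*,\quad S^*\ell=\gamma\ell,\quad \ip{\ell}{(I-R_{d_\circ})f_\circ}\ne0 .
\]
\end{lemma}

\begin{theorem}\label{th:3}
Fix $T>\tau\ge0$ and $0<c<c'$. Consider games with common delay $\tau$, $r_i=1$, $p_0\equiv0$, and all ratios in $[c,c']$.

(a) In some such game, $H(0)$ is singular. This game has infinitely many open-loop Nash equilibria for initial states in a proper subspace, and none for all other initial states.

(b) There are $\varepsilon_*>0$ and $0<\underline d\le\bar d$ with the following property. For every $k\geq1$, some such game with symmetric weights and weighted degrees in $[\underline d,\bar d]$ has $\varepsilon_k\ge\varepsilon_*$.
\end{theorem}

\begin{proof}
(a) Connect two copies of the module in series. The input $y_*$ produces the final output $\gamma^2y_*$. Now remove the input. Replace each arc to it, with weights $(\mu,\omega)$, by an arc to the final output with weights $\gamma^{-2}(\mu,\omega)$ and an arc to the leader with weights $(1-\gamma^{-2})(\mu,\omega)$. Merge parallel arcs by adding their weights. The ratios stay in $[c,c']$, and no self-loop arises, since the replaced arcs start in the first copy.

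When the final output follows $\gamma^2y_*$, this replacement changes each affected PI by a term independent of that player's control. The trajectories generated by $y_*$ therefore form a nonzero equilibrium for zero initial states. By~\eqref{eq:shoot}, $H(0)$ is singular, and the subspace in the statement is its range.

(b) \emph{Step 1: a directed chain.} Connect $k+1$ copies of the module in series. The input of the first copy is a \emph{source} player with $\xi=(0,1)$, whose only arc goes to the leader and has weights $(d_\circ,cd_\circ)$. Its best response is $x_\circ=(I-R_{d_\circ})f_\circ$. The joint best response of the chain has the form $x\mapsto Bx+a$. Here $B$ is bounded and nilpotent, and $a$ equals $x_\circ$ at the source and zero elsewhere. Write $\|x\|_\infty=\max_i\|x_i\|$. We claim that there is $\delta_*>0$, independent of $k$, such that
\begin{equation}\label{eq:chain}
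\|x-Bx-a\|_\infty\ge\delta_*
\end{equation}
for every profile $x$ that vanishes at the final output.

Let $\delta$ be the left side of~\eqref{eq:chain}. Let $y_0$ be the value of $x$ at the source and $y_m$ its value at the $m$th output. Then $y_0=x_\circ+\eta_0$ and $y_m=Sy_{m-1}+\eta_m$, with $\|\eta_m\|\le C'\delta$ for a constant $C'$ that depends only on the module. Hence
\[
0=\gamma^{-k-1}\ip{\ell}{y_{k+1}}=\ip{\ell}{x_\circ}+\sum_{m=0}^{k+1}\gamma^{-m}\ip{\ell}{\eta_m}.
\]
This proves \eqref{eq:chain} with $\delta_*=(1-\gamma^{-1})|\ip{\ell}{x_\circ}|/(C'\|\ell\|)$.

\emph{Step 2: symmetrization.} Number the players of the chain so that $i<j$ for every arc $i\to j$ between players. For a large integer $D$, replace player $i$ by $D^i$ clones, each with the same initial state and the same arc, if any, to the leader. For each arc $i\to j$ between players, join every clone of $i$ to every clone of $j$ in both directions, with weights $D^{-j}(\mu_{ij},\omega_{ij})$.

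A clone of $i$ now has total weights $(\mu_{ij},\omega_{ij})$ toward the clones of $j$. A clone of $j$ has total weights $D^{i-j}(\mu_{ij},\omega_{ij})$ toward the clones of $i$, and these tend to zero as $D\to\infty$. The weighted degrees of the chain belong to a finite set of positive numbers that does not depend on $k$. For large $D$, those of the new game thus lie in an interval $[\underline d,\bar d]$ independent of $k$. Let $\bar x_i$ be the average trajectory of the clones of $i$. All clones of $i$ have the same best response $(B_D\bar x+a_D)_i$. Best responses depend continuously on the total weights, so $B_D\to B$ in norm and $a_D\to a$.

Suppose that a $k$-hop strategy guarantees regret at most $\varepsilon_*=\underline d\,\delta_*^2/4$, and take its odd profile for the data above. The clones of the source are more than $k$ arcs away from those of the final output, so $\bar x$ vanishes at the final output. As all ratios are at least $c$, a player's regret is at least $\underline d$ times its squared distance in $X$ from its best response. Averaging over clones gives
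\[
\|\bar x-B_D\bar x-a_D\|_\infty\le\delta_*/2 .
\]
Since $I-B$ is invertible, this bounds $\bar x$ independently of the strategy and of large $D$. For $D$ large enough in terms of $k$, we obtain $\|\bar x-B\bar x-a\|_\infty<\delta_*$, contradicting~\eqref{eq:chain}.
\end{proof}

The games in (b) have the symmetric weights, equal penalties, and common delay assumed in~\cite{Jond}. Each has a unique equilibrium by Theorem~\ref{th:1}. Their weighted degrees are bounded, but the number of neighbors grows with $k$.

\section{Illustrative Example}\label{sec:ex}

Take the network used in~\cite{Jond}, with edges $\{0,1\}$, $\{1,2\}$, $\{1,3\}$, running weights $1$, $0.7$, $0.5$, unit terminal weights, $r_i=1$, and a common delay. Then
\[
L=\begin{bmatrix}2.2&-0.7&-0.5\\-0.7&0.7&0\\-0.5&0&0.5\end{bmatrix},\quad
L_T=\begin{bmatrix}3&-1&-1\\-1&1&0\\-1&0&1\end{bmatrix}.
\]
The weights are symmetric, so \eqref{eq:sol}--\eqref{eq:w} give the unique equilibrium. Let $p_0\equiv0$, $x_1(0)=x_3(0)=0$, and $x_2(0)\ne0$. In the edgewise solution of~\cite{Jond}, the relative states on $\{0,1\}$ and $\{1,3\}$ remain zero, so player $3$ never moves. We show that it does move in the equilibrium.

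Suppose that, in equilibrium, player $i$ and all its neighbors except possibly $j$ stay at the origin. Then $\zeta_i=0$ on $[\tau,T]$, and \eqref{eq:costate} gives $\psi_i=\mu_{ij}\dot e_j$ and $\ddot e_j=e_j$ there. The terminal condition for $\zeta_i$ gives $\dot e_j(T)=0$, and the one for $\psi_i$ then gives $e_j(T)=0$. So $e_j$ vanishes on $[\tau,T]$, and by free motion also on $[0,\tau]$.

If player $3$ stayed at the origin, we could apply this with $(i,j)=(3,1)$ and then with $(i,j)=(1,2)$, and obtain $x_2(0)=0$. Thus the edgewise profile is not a Nash equilibrium, and the equilibrium control of player $3$ depends on a state two hops away.

\section{Conclusion}\label{sec:con}
The input-delayed double-integrator DGG has a unique explicit open-loop equilibrium whenever its weights are compatible. For proportional weights, a common delay, weighted degrees in a fixed positive range, and $h\ge1$, Corollary~\ref{cor} determines up to constant factors the radius needed for an approximate equilibrium on normalized data. Neither existence on all directed graphs nor this locality extends to ratios in a nondegenerate interval. The optimal radius for unequal delays, and for feedback strategies, remains open.

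\appendices

\section{Closed Form of \textit{H}}\label{app:H}
Let all delays equal $\tau$. On $[0,\tau)$ we have $E=0$, so
\[
H(0)=\begin{bmatrix}I&-\tau I\\0&I\end{bmatrix}H(\tau).
\]
Thus $H(\tau)$ is nonsingular, and $y(T)=H(\tau)^{-1}(y(\tau)-w(\tau))$.

On $[\tau,T]$ we have $E=I$. For $\ddot p_0=0$, equations \eqref{eq:costate}--\eqref{eq:foc} give $\dddot e=L\dot e+\psi$ and $e^{(4)}=L(\ddot e-e)$. Hence $v(\phi)=e(T-\phi)$ solves $v''''=L(v''-v)$. Its derivatives $v_m$ of order $m$ at $\phi=0$ are
\begin{align*}
v_0&=e(T),& v_2&=-L_T\dot e(T),\\
v_1&=-\dot e(T),& v_3&=-L\dot e(T)-L_Te(T).
\end{align*}
Comparing initial values shows that
\[
v=(g'''-Lg')v_0+(g''-Lg)v_1+g'v_2+gv_3 .
\]
Substituting the $v_m$ gives the first block row of~\eqref{eq:H}. The second follows from $\dot e=-v'$ and $g''''=L(g''-g)$. Formula~\eqref{eq:H} with $L_T=0$ and $T=s$ is the upper left $2N\times2N$ block of $\Psi(t,s)$. This gives~\eqref{eq:w}.

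\section{Spectral Estimates}\label{app:spec}
We prove Lemma~\ref{lem:spec}. The constant $C$ depends only on $c$ and may change from line to line. Fix a smooth function $\eta$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$. In~\eqref{eq:V}, use the trajectory $p(t)=(\xi_1+\xi_2t)\eta(t/l)$, which vanishes for $t\ge l$.

For $l\ge1$ we have $|p|+|\dot p|\le C|\xi|l$ and $|\ddot p|\le C|\xi|/l$. Hence $V_\xi(\sigma)\le C|\xi|^2(l^{-1}+\sigma l^3)$. The choice $l=\max(1,\sigma^{-1/4})$ gives~\eqref{eq:Vup}.

Now let $\xi=(0,1)$ and $V=V_\xi$. For $\sigma\ge1$ take $l=\sigma^{-1/2}\le h$. Then $|p|+|\dot p|\le C$, $|\ddot p|\le C/l$, and the terminal state is zero, so $V(\sigma)\le C(l^{-1}+\sigma l)$. Together with~\eqref{eq:Vup}, this gives
\begin{equation}\label{eq:V2}
V(\sigma)\le C\max(\sigma^{1/4},\sigma^{1/2})\qquad(\sigma>0).
\end{equation}

Let $h^{-4}\le\sigma\le1$ and $l=\sigma^{-1/4}\le h$. If a control has $\|u\|^2<1/(4l)$, then $|\dot p-1|\le1/2$ on $[0,l]$. In that case $p(t)\ge t/2$ there, and $\sigma\int_0^lp^2\dd t\ge\sigma l^3/12$. It follows that $V(\sigma)\ge\sigma^{1/4}/12$.

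We finish with the usual Tauberian splitting of the series $V(\sigma)=\sum_n\frac{\sigma s_n}{\sigma+s_n}[f_\circ]_n^2$. By termwise comparison and~\eqref{eq:V2}, the terms with $s_n<\sigma/K$ contribute at most
\[
2V(\sigma/K)\le2CK^{-1/4}\sigma^{1/4},
\]
and those with $s_n>K\sigma$ contribute at most
\[
2V(K\sigma)/K\le2CK^{-1/2}\sigma^{1/4}.
\]
For large $K$, the remaining terms sum to at least $\sigma^{1/4}/24$. Each of them is at most $s_n[f_\circ]_n^2$, which proves~\eqref{eq:window}.

\section{An Amplifying Module}\label{app:amp}
We prove Lemma~\ref{lem:amp}. Let $\mathcal T$ be the closure, in operator norm, of the set of operators of modules. A single player that observes only the leader, or only the input, shows that $0\in\mathcal T$ and $R_d\in\mathcal T$. Series connection shows that $\mathcal T$ is closed under products.

\subsection*{Two ratios separate three components}
Let $b_1=(\sinh t/\sinh h,\,0)$ and $b_2=(0,1)$. For $x=(p,\nu)\in X_*$, integration by parts gives
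\[
\ip{x}{b_1}=(c+\coth h)\,p(h),\qquad \ip{x}{b_2}=c\nu .
\]
Thus $\Pi_1x=p(h)b_1$, $\Pi_2x=\nu b_2$, and $\Pi_0=I-\Pi_1-\Pi_2$ are mutually orthogonal projections. An arc with weights $(1,c')$ has the quadratic form $\ip{x}{Qx}$, where
\[
Q=I+\frac{c'-c}{c+\coth h}\Pi_1+\frac{c'-c}{c}\Pi_2 .
\]
Therefore $\Theta=(I+Q)^{-1}=\sum_{j=0}^2\vartheta_j\Pi_j$ with three distinct numbers $\vartheta_j\in(0,1)$.

Take two modules with operators $S,S'$, a common input, and disjoint sets of players. Add a player with arcs of weights $(d,dc)$ and $(d,dc')$ to the two outputs. Completing the square shows that the new module has the operator $\tilde R_d(\Theta S+(I-\Theta)S')$, where $\tilde R_d$ is the analogue of $R_d$ for the equivalent inner product $\ip{\cdot}{(I+Q)\cdot}$. The $\tilde R_d$ are uniformly bounded and converge strongly to $I$ as $d\to\infty$. The second factor is compact, so the products converge in norm. Consequently $\mathcal T$ is closed under $(S,S')\mapsto\Theta S+(I-\Theta)S'$.

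By induction, for all $U_0,\dots,U_n\in\mathcal T$,
\[
\sum_{m=0}^n\binom nm\Theta^m(I-\Theta)^{n-m}U_m\in\mathcal T .
\]
Given $S_0,S_1,S_2\in\mathcal T$, take $U_m=S_j$ for an index $j$ with $\vartheta_j$ nearest to $m/n$. Let $n\to\infty$. As in Bernstein's proof of the Weierstrass theorem, the law of large numbers gives
\begin{equation}\label{eq:mix}
\Pi_0S_0+\Pi_1S_1+\Pi_2S_2\in\mathcal T .
\end{equation}
In particular $\Pi_2R_d\in\mathcal T$. Since $\|\Pi_2R_d-\Pi_2\|=\|(R_d-I)\Pi_2\|\to0$, also $\Pi_2\in\mathcal T$.

Let $\mathcal K$ be the set of $x\in X_*$ for which the operator $y\mapsto\nu(y)x$ belongs to $\mathcal T$. This set is closed, contains $0$ and $b_2$, and is invariant under every $R_d$. By~\eqref{eq:mix}, it contains $\Pi_0x+\Pi_1x'+\Pi_2x''$ whenever it contains $x,x',x''$. We shall find an element of $\mathcal K$ with $\nu>1$. We use the optimality condition for $v=R_{1/\epsilon}x$, namely
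\begin{equation}\label{eq:EL}
\epsilon\int_0^h\ddot v\,\ddot\eta\dd t=\ip{x-v}{\eta}\quad\text{for all }\eta\in\operatorname{ran}G .
\end{equation}

\subsection*{A cubic in $\mathcal K$}
Let $\chi(t)=t^2(t-h)/h^2$. This is the cubic with initial state $(0,0)$ and terminal state $(0,1)$. The map $x\mapsto\Pi_0R_{1/\epsilon}x+b_2$ is a strict contraction of $\mathcal K$ into itself. Let $x$ be its fixed point and put $v=R_{1/\epsilon}x\in\mathcal K$.

Since $\Pi_0(x-v)=0$, equation \eqref{eq:EL} with compactly supported $\eta$ shows that $v$ is a cubic. Since $\chi-x$ lies in the range of $\Pi_0$, the choice $\eta=\chi-v$ gives
\[
\|x-v\|^2=\epsilon\int_0^h\ddot v(\ddot\chi-\ddot v)\dd t\le\frac\epsilon4\int_0^h\ddot\chi^2\dd t .
\]
Thus the terminal state of $v$ tends to $(0,1)$ as $\epsilon\to0$, while its initial state is zero. Hence $v\to\chi$, and $\chi\in\mathcal K$.

\subsection*{A boundary-layer estimate}
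From here on, $v=R_{1/\epsilon}b_2$. We claim that, as $\epsilon\to0$,
\begin{equation}\label{eq:layer}
\ip{v}{b_1}\ge\big(\tanh(h/2)-o(1)\big)\sqrt\epsilon .
\end{equation}
By~\eqref{eq:EL}, $v$ is smooth and satisfies
\begin{gather*}
\epsilon v^{(4)}-\ddot v+v=0,\qquad v(0)=\dot v(0)=0,\\
\epsilon\ddot v(h)=c(1-\dot v(h)),\qquad \epsilon\dddot v(h)=\dot v(h)+cv(h).
\end{gather*}
Since $v\to b_2$ in $X$, we have $v(h)\to0$ and $\dot v(h)\to1$. Since $\|v\|\le\|b_2\|$, we have $\dot v(h)\le1$, and so $\ddot v(h)\ge0$.

The quantity $2\epsilon\dddot v\dot v-\epsilon\ddot v^2-\dot v^2+v^2$ is constant in $t$. Equating its values at $0$ and $h$ gives
\[
\epsilon\big(\ddot v(h)^2-\ddot v(0)^2\big)=\big(\dot v^2+2cv\dot v+v^2\big)(h)\to1 .
\]
For small $\epsilon$, therefore, $|\ddot v(0)|\le\ddot v(h)$ and $\epsilon\ddot v(h)\ge(1-o(1))\sqrt\epsilon$.

Next, multiply the differential equation by $\sinh t/\sinh h$ and integrate by parts. With the boundary conditions, this gives
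\[
\ip{v}{b_1}=\epsilon\,\frac{\ddot v(h)\cosh h-\ddot v(0)}{\sinh h}-\epsilon\int_0^h\ddot v\,\frac{\sinh t}{\sinh h}\dd t .
\]
One more integration by parts shows that the last integral is $O(1)$, because $v$ is bounded in $X$. The first term on the right is at least $\epsilon\ddot v(h)\tanh(h/2)$. This proves~\eqref{eq:layer}.

\subsection*{Gain larger than one}
By~\eqref{eq:layer}, for one fixed small $\epsilon$ the element $\Pi_1v\in\mathcal K$ equals $\kappa b_1$ with $\kappa>0$. Since $\Pi_1\chi=0$, it follows that $x=\chi+\kappa b_1\in\mathcal K$. Keep $\kappa$ fixed and let $\epsilon\to0$ again. Self-adjointness of $R_{1/\epsilon}$ and~\eqref{eq:EL} give
\[
c\,\nu(R_{1/\epsilon}x)=\ip{x}{v}=c-\epsilon\int_0^h\ddot v\,\ddot\chi\dd t+\kappa\ip{v}{b_1}.
\]
The integral equals $\ddot\chi(h)\dot v(h)-\dddot\chi(h)v(h)=O(1)$. By~\eqref{eq:layer}, $\gamma_0=\nu(R_{1/\epsilon}x)$ exceeds $1$ for small $\epsilon$. Then $\gamma_0b_2=\Pi_2R_{1/\epsilon}x\in\mathcal K$, which means that $\gamma_0\Pi_2\in\mathcal T$.

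Choose $d_\circ>0$ so small that $\ip{b_2}{(I-R_{d_\circ})f_\circ}>0$. This is possible because $\ip{b_2}{f_\circ}=c$ and $\|R_d\|\to0$ as $d\to0$. The number $\gamma_0$ is an isolated, algebraically simple eigenvalue of the self-adjoint operator $\gamma_0\Pi_2$, with eigenvector $b_2$. Such an eigenvalue and its spectral projection vary continuously under perturbations that are small in norm~\cite[Ch.~IV, Sec.~3]{Kato}. For real operators, the perturbed eigenvalue is real, since it is the only one near $\gamma_0$. Hence a module whose operator $S$ is close enough to $\gamma_0\Pi_2$ has a real eigenvalue $\gamma>1$, and $S^*$ has an eigenvector $\ell$ for $\gamma$ as close to $b_2$ as we wish. This proves Lemma~\ref{lem:amp}.

\end{document}
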